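# CONSTRAINT PRECONDITIONING FOR STOKES PROBLEMS WITH A BLOCK DIAGONAL VELOCITY MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a constraint preconditioner can be mesh independent when its (1,1) block replaces a stiffness matrix by a block diagonal matrix with blocks of bounded order. Without constraints this is impossible, but the divergence constraint makes it possible. For the no-slip Stokes problem on any connected union of cells of a uniform staggered grid, blocks of order 2 give a reduced condition number below 6.86 in two dimensions, and blocks of order 4 give at most 12.5 in three. For the steady problem on a fixed domain, every diagonal choice gives at least $ch^{-2}$. In two dimensions, blocks of order at most 25 reproduce the reduced matrix exactly, so that GMRES terminates within three steps in exact arithmetic. Blocks of bounded order also suffice for standard conforming Stokes elements on quasi-uniform meshes with Dirichlet conditions. For the vector Laplacian on a cube with a constant constraint stencil, they suffice if and only if every component occurs in the stencil.

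**Key words.** constraint preconditioning, Stokes equations, spectral equivalence, Krylov subspace methods

**AMS subject classifications.** 65F08, 65F10, 65N22

## 1. Introduction

We consider a saddle-point system and a constraint preconditioner for it,

$$
\underbrace{\begin{bmatrix}A&B^T\\B&0\end{bmatrix}}_{\mathcal A}\begin{bmatrix}u\\p\end{bmatrix}=\begin{bmatrix}f_1\\f_2\end{bmatrix},\qquad \mathcal G=\begin{bmatrix}G&B^T\\B&0\end{bmatrix}. \tag{1.1}
$$

Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite, $G$ is symmetric, and $B\in\mathbb R^{m\times n}$ has rank $m<n$ once redundant rows are deleted. Let the columns of $Z$ be a basis of $\ker B$. Keller, Gould, and Wathen [9, (2.3)] showed that, when $Z^TGZ$ is nonsingular, $\mathcal G^{-1}\mathcal A$ is similar to a block triangular matrix with diagonal blocks

$$
I_m,\qquad S=(Z^TGZ)^{-1}Z^TAZ,\qquad I_m. \tag{1.2}
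$$

We call $G$ *admissible* if $Z^TGZ$ is positive definite. The *reduced condition number* is then $\kappa=\lambda_{\max}(S)/\lambda_{\min}(S)$.

*Example* 1.1 (staggered grid [8]). Let $d\in\{2,3\}$, scale the mesh width to one, and index cells by $x\in\mathbb Z^d$. A *field* $u=(u_1,\dots,u_d)$ is finitely supported, and $u_j(x)$ is the velocity through the face between cells $x$ and $x+e_j$. Put

$$
D_kf(x)=f(x+e_k)-f(x),\qquad \bar D_kf(x)=f(x)-f(x-e_k),
$$

$$
\operatorname{div}u=\sum_j\bar D_ju_j,\qquad a(u)=\sum_{j,k}\|D_ku_j\|^2,
$$

with $\ell^2$ norms. Given a finite connected set $\Omega$ of cells, the unknowns are the velocities on faces between two cells of $\Omega$. All other velocities are zero. The matrix $B$ represents $-\operatorname{div}$, and

$$
u^TAu=a(u)+u^TEu,
$$

where $E$ is any nonnegative diagonal matrix. This matrix accommodates the usual reflection at no-slip walls, an implicit time step, or a Brinkman term. Note that $Bu=0$ means $\operatorname{div}u=0$ on all of $\mathbb Z^d$.

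*Example* 1.2 (mixed finite elements). Take a quasi-uniform, shape-regular family of meshes of simplices or parallelotopes on a polyhedral domain. Each velocity component lies in an $H_0^1$-conforming Lagrange space with its nodal basis. This space is generated by affine maps from one polynomial reference element containing the linear functions. Up to additive constants, the pressure space contains either the piecewise constants or the continuous piecewise (multi)linear functions. The matrices $A$ and $B$ represent $\int\nabla u:\nabla v$ and $-\int q\operatorname{div}u$. The Taylor–Hood, MINI, $P_2$–$P_0$, $Q_2$–$P_1$, and Scott–Vogelius pairs are included.

For positive definite $G$, interlacing bounds $\kappa$ by the spectral condition number of $G^{-1}A$ [9, section 2.3]. An optimization example in [9] shows that $\kappa$ can be much smaller. On the other hand, the experiments there with stiffness matrices and $G=\operatorname{diag}(A)$ show iteration counts that grow with $n$. This suggests the following question.

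*Can the constraints alone supply the global coupling that a stiffness matrix needs? That is, can $\kappa$ stay bounded under mesh refinement when $G$ is block diagonal with blocks of bounded order?*

Block diagonal is meant up to a permutation of the unknowns. Interlacing cannot give a positive answer, because every such $G$ loses a factor of order $h^{-2}$ on the unconstrained problem (Lemma 3.3).

Mesh-independent Stokes preconditioners are well known, but those known to us treat the viscous term by a globally coupled operator. Silvester and Wathen [11] use a spectrally equivalent approximation of $A$. Braess and Sarazin [2] use $\mathcal G$ with diagonal $G$ as a smoother within multigrid. Loghin [10] applies constraint preconditioning to the interface problem of a domain decomposition. The closest work is that of Wubs and Thies [12], who obtain a grid-independent constraint preconditioner on the staggered grid. They retain a coarse velocity matrix and bound $\kappa$ through the unconstrained pencil. In FETI [4], singular subdomain blocks are joined by constraints, but the unknowns are duplicated and the constraints are added for that purpose. Here there is no coarse velocity matrix, and no unknown or constraint is added.

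Section 2 answers the question for Example 1.1 with explicit constants and shows that diagonal matrices fail. Section 3 treats general local constraints, including Example 1.2. Section 4 covers convergence and finite termination, and section 5 describes how $\mathcal G^{-1}$ is applied.

## 2. Preconditioning on the staggered grid

### 2.1. Choice of G

For $j\ne k$, the two shear differences $D_ku_j(x)$ and $D_ju_k(x)$ are located at the same point. We retain one of them at each such point, in a checkerboard pattern. Let $R_{jk}$ be the set of $x$ with $x_j+x_k$ even if $j<k$, and with $x_j+x_k$ odd if $j>k$. Define

$$
g(u)=\sum_{j\ne k}\ \sum_{x\in R_{jk}}(D_ku_j(x))^2,\qquad u^TGu=4g(u)+u^TEu. \tag{2.1}
$$

In a plane $x_j=t$, the retained differences of $u_j$ pair off the points in each direction $k\ne j$. They therefore split the plane into disjoint *tiles*, which are pairs if $d=2$ and $2\times2$ squares if $d=3$. Hence $G$ is positive semidefinite and block diagonal, with blocks of order at most $2^{d-1}$. For $d=2$ it has the same diagonal as $A$ and at most one other nonzero entry, $-4$, in each row.

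Write $a=g+\tilde g+\nu$, where $\tilde g$ is the sum of squares of the discarded shear differences and $\nu(u)=\sum_j\|D_ju_j\|^2$. Let $\operatorname{curl}u=(D_ku_j-D_ju_k)_{j<k}$. Summation by parts gives $\langle\bar D_ju_j,\bar D_ku_k\rangle=\langle D_ku_j,D_ju_k\rangle$, and so

$$
\begin{aligned}
\|\operatorname{div}u\|^2&=\nu(u)+2\sum_{j<k}\langle D_ku_j,D_ju_k\rangle,\\
\|\operatorname{curl}u\|^2&=g(u)+\tilde g(u)-2\sum_{j<k}\langle D_ku_j,D_ju_k\rangle.
\end{aligned} \tag{2.2}
$$

In particular, $a(u)=\|\operatorname{div}u\|^2+\|\operatorname{curl}u\|^2$.

### 2.2. Eigenvalue bounds

The form $g$ vanishes on all fields that are constant on each tile. The next lemma shows that on this large space the divergence controls the whole gradient. In a discretization this property is known as locking [1]. In the null space of a preconditioner it is what we need.

**Lemma 2.1.** *If $g(v)=0$, then $\|\operatorname{curl}v\|^2\le2\|\operatorname{div}v\|^2$.*

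*Proof.* The sets $R_{jk}$ and $R_{kj}$ are complementary, so the inner products in (2.2) vanish. It remains to prove $\tilde g(v)\le2\nu(v)$.

Fix $j$ and $t$. Regard the restrictions $f$ and $f'$ of $v_j$ to the planes $x_j=t$ and $x_j=t+1$ as functions on $\mathbb Z^{d-1}$. For $k\ne j$, let $P_k$ and $P_k'$ be the orthogonal projections that average over the pairs in direction $k$ retained in these two planes. Then $P_kf=f$ and $P_k'f'=f'$. The pairs retained in one plane are those discarded in the other, so the two planes contribute

$$
r_t=2\sum_{k\ne j}\|(I-P_k')f\|^2,\qquad r_{t+1}=2\sum_{k\ne j}\|(I-P_k)f'\|^2
$$

to $\tilde g(v)$. We claim that

$$
r_t+r_{t+1}\le4\|f-f'\|^2. \tag{2.3}
$$

For $d=2$ this holds because each of the two norms is at most $\|f-f'\|$.

For $d=3$, let $k,l$ be the directions other than $j$. Projections in different directions commute, so

$$
2\langle f,f'\rangle=2\langle P_lf,P_k'f'\rangle=2\langle P_k'f,P_lf'\rangle\le\|P_k'f\|^2+\|P_lf'\|^2.
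$$

Thus $\|f-f'\|^2\ge\|(I-P_k')f\|^2+\|(I-P_l)f'\|^2$. Adding the same inequality with $k$ and $l$ exchanged proves (2.3).

Summing (2.3) over $t$ and $j$ gives $2\tilde g(v)\le4\nu(v)$. ∎

**Theorem 2.2.** *Let $A$ and $B$ be as in Example 1.1, with any $\Omega$ and $E$, and let $G$ be given by (2.1). Put $\varphi=(1+\sqrt5)/2$. Then $G$ is admissible, and the eigenvalues of $\mathcal G^{-1}\mathcal A$ lie in*

1. *$[\varphi^{-2},\varphi^2]$ if $d=2$, so that $\kappa\le\varphi^4<6.86$;*
2. *$[3/10,\,15/4]$ if $d=3$, so that $\kappa\le12.5$.*

*Proof.* Both intervals contain 1, and adding $u^TEu$ to the numerator and denominator of a positive quotient moves it toward 1. By (1.2), it suffices to show that $a(u)/(4g(u))$ lies in the stated interval for every nonzero field with $\operatorname{div}u=0$.

*The case $d=3$.* Let $v$ be obtained by averaging $u$ over each tile of the infinite grid, and put $w=u-v$. Then $g(v)=0$, $g(w)=g(u)$, and $\operatorname{div}v=-\operatorname{div}w$. By Lemma 2.1 and the Cauchy–Schwarz inequality,

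$$
a(u)^{1/2}=\|\operatorname{curl}u\|\le\sqrt2\,\|\operatorname{div}w\|+\|\operatorname{curl}w\|\le\sqrt3\,a(w)^{1/2}.
$$

The smallest nonzero eigenvalue of the Laplacian of a 4-cycle is 2, so $\|w\|^2\le g(u)/2$. The discarded pairs in each direction are disjoint, so $\tilde g(w)\le4\|w\|^2$. Also $\nu(w)\le4\|w\|^2$. Hence $a(w)\le5g(u)$, and $a(u)\le15g(u)$.

For the other bound, write

$$
D_ku_j(x)=D_ku_j(x+e_j)-D_k(D_ju_j)(x).
$$

If $x\in R_{jk}$, the first term on the right is a discarded difference. Since the retained pairs in each direction are disjoint, the triangle inequality gives $g^{1/2}\le\tilde g^{1/2}+2\nu^{1/2}$. Therefore $g\le5(\tilde g+\nu)=5(a-g)$, that is, $a\ge6g/5$.

*The case $d=2$.* The flux $\sum_yu_1(x_1,y)$ is independent of $x_1$ and hence zero. Thus $\psi(x)=\sum_{y\le x_2}u_1(x_1,y)$ is finitely supported, and

$$
u_1=\bar D_2\psi,\qquad u_2=-\bar D_1\psi. \tag{2.4}
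$$

Put $\omega=D_2u_1-D_1u_2$, $\gamma=D_2u_1+D_1u_2$, and $\sigma(x)=(-1)^{x_1+x_2}$. Then

$$
a(u)=\|\omega\|^2,\qquad 4g(u)=\|\omega+\sigma\gamma\|^2.
$$

By (2.4), the Fourier transforms satisfy $\hat\gamma=t\hat\omega$, where

$$
t(\xi)=\frac{\cos\xi_1-\cos\xi_2}{2-\cos\xi_1-\cos\xi_2}.
$$

Multiplication by $\sigma$ exchanges $\xi$ and $\xi'=\xi+(\pi,\pi)$. With $t'=t(\xi')$, the map $\omega\mapsto\omega+\sigma\gamma$ therefore acts on $(\hat\omega(\xi),\hat\omega(\xi'))$ by the matrix

$$
\begin{bmatrix}1&t'\\t&1\end{bmatrix},\quad\text{with singular values}\quad \tfrac12\Big(\sqrt{4+(t-t')^2}\pm|t+t'|\Big). \tag{2.5}
$$

We have $|t|,|t'|\le1$ and $tt'\le0$. Hence $\beta=|t+t'|$ satisfies $0\le\beta\le1$ and $\beta\le|t-t'|\le2-\beta$. The singular values thus lie between

$$
\tfrac12\big(\sqrt{4+\beta^2}-\beta\big)\qquad\text{and}\qquad\tfrac12\big(\sqrt{4+(2-\beta)^2}+\beta\big).
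$$

The first expression decreases with $\beta$ and the second increases. At $\beta=1$ they equal $\varphi^{-1}$ and $\varphi$. Parseval's identity now gives $\varphi^{-2}a\le4g\le\varphi^2a$. ∎

*Remark* 2.3. For this $G$, the interval in part 1 is sharp. As $\xi\to0$ along an axis, $|t|=1$ and $t'\to0$, so the singular values in (2.5) tend to $\varphi^{\pm1}$. They are continuous away from $0$ and $(\pi,\pi)$, and the functions $\omega$ arising from finitely supported $\psi$ are dense in $\ell^2$. For $E=0$, both end points are therefore approached on large squares.

### 2.3. Diagonal matrices

Admissibility allows a diagonal $G$ to have entries of both signs. Even this freedom is not enough, so 2 is the least possible block order in two dimensions.

**Theorem 2.4.** *In Example 1.1, suppose that $\Omega$ contains a cube of $N^d$ cells on whose interior faces $E$ vanishes. Then every admissible diagonal $G$ has $\kappa\ge cN^2$, where $c>0$ is an absolute constant.*

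*Proof.* We may assume that $N$ is large and that the cube is $\{1,\dots,N\}^d$. Scale $G$ so that $u^TAu\le u^TGu\le\kappa\,u^TAu$ on $\ker B$.

For $\psi$ supported well inside the cube, define $u^\psi\in\ker B$ by (2.4), with $u_3=0$ if $d=3$. Since $G$ is diagonal,

$$
\Gamma(\psi,\chi):=(u^\psi)^TGu^\chi=\sum_x\sum_{l=1}^2\mu_l(x)\,\bar D_l\psi(x)\,\bar D_l\chi(x)
$$

for certain real numbers $\mu_l(x)$. The Cauchy–Schwarz inequality on $\ker B$ gives

$$
|\Gamma(\psi,\chi)|\le\kappa\,a(u^\psi)^{1/2}a(u^\chi)^{1/2}. \tag{2.6}
$$

Fix smooth functions $\eta_0$ and $\zeta_0$ with compact support in $(0,1)^d$, such that $\eta_0$ is nonnegative and nonzero and $\zeta_0=1$ near its support. Put $\eta(x)=\eta_0(x/N)$ and $X_k(x)=x_k\zeta_0(x/N)$. Then $X_k=x_k$ within distance one of the support of $\eta$. From

$$
2\bar D_k(x_k\eta)-\bar D_k(x_k^2)\,\bar D_k\eta=\eta(x)+\eta(x-e_k)
$$

we obtain, with $\delta_y$ the indicator of $y$,

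$$
\sum_y\eta(y)\,\Gamma(\delta_y,\delta_y)=\sum_{k=1}^2\big[2\Gamma(X_k,X_k\eta)-\Gamma(X_k^2,\eta)\big]. \tag{2.7}
$$

Since $\Gamma(\delta_y,\delta_y)\ge a(u^{\delta_y})\ge1$, the left side is at least a positive constant times $N^d$.

If $\psi(x)=N^qf(x/N)$ with $f$ fixed, smooth, and compactly supported, then $a(u^\psi)=O(N^{2q-4+d})$, because $a(u^\psi)$ is a sum of squared second differences. The exponents $q$ of the two arguments add up to 2 in each term on the right of (2.7). By (2.6), that side is $O(\kappa N^{d-2})$, and the result follows. ∎

## 3. General local constraints

The checkerboard is special to the staggered grid, but the underlying effect is not. A constraint allows one unknown to be recovered from its neighbors. If we move that unknown into an adjacent block, both blocks control its value, and it ties them together.

Measure lengths in units of the mesh width, and let $\Omega\subset\mathbb R^d$ be bounded and open. Each unknown $i$ has a position $x_i\in\Omega$ and a component number $\tau_i\in\{1,\dots,s\}$. Put

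$$
\mathcal E_t(u)=\sum_{\tau_i=\tau_l,\ |x_i-x_l|\le t}(u_i-u_l)^2+\sum_{\operatorname{dist}(x_i,\partial\Omega)\le t}u_i^2.
$$

We assume the following for some integer $K\ge1$ and some function $C(t)$. All cubes are parallel to the axes.

- **(A1)** Every unit cube contains at most $K$ unknowns.
- **(A2)** $u^TAu\le K\mathcal E_K(u)$ and $\mathcal E_t(u)\le C(t)\,u^TAu$ for all $u$ and $t$.
- **(A3)** For every open cube of side $K$ in $\Omega$ and every component $j$, the row space of $B$ contains a vector $w$ supported in that cube such that $\|w\|_\infty\le K$, the entries of each component sum to zero, and $w_i=1$ for some $i$ with $\tau_i=j$.

**Theorem 3.1.** *Under (A1)–(A3), there is an admissible, positive semidefinite, block diagonal $G$ for which both $\kappa$ and the block orders are bounded in terms of $d$, $s$, $K$, and $C(\cdot)$ alone.*

*Proof.* Partition $\mathbb R^d$ into half-open cubes $Q$ of side $\rho=2dsK$. Call $Q$ *interior* if $Q\subset\Omega$.

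In each interior $Q$, choose $2ds$ disjoint open subcubes of side $K$, one for each pair $(Q',j)$ of a face neighbor and a component. Apply (A3) to that subcube and component, and *transfer* the unknown $i$ that it supplies to $Q'$.

Let $P_{Q,j}$ consist of the unknowns of component $j$ that either lie in $Q$ and are not transferred, or are transferred to $Q$. These sets partition the unknowns, and each has at most $K\rho^d+2d$ members. For interior $Q$ they are nonempty, by the zero-sum condition in (A3).

Let $c_{Q,j}$ be the mean of $u$ over $P_{Q,j}$ if $Q$ is interior, and zero otherwise. Define

$$
u^TGu=\sum_Qg_Q,\qquad g_Q=\sum_j\sum_{i\in P_{Q,j}}(u_i-c_{Q,j})^2.
$$

Then $G$ is positive semidefinite and block diagonal.

The members of $P_{Q,j}$ lie within $t=3\rho\sqrt d$ of one another. If $Q$ is not interior, they also lie within $t$ of $\partial\Omega$. Hence $u^TGu\le\mathcal E_t(u)\le C(t)\,u^TAu$.

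For the converse let $Bu=0$, and let $\lesssim$ hide constants depending on $d$, $s$, and $K$. We first show that

$$
(u_i-c_{Q,\tau_i})^2\lesssim g_Q\qquad\text{whenever }x_i\in Q. \tag{3.1}
$$

This is immediate unless $i$ was transferred. In that case the associated vector $w$ gives

$$
0=w^Tu=(u_i-c_{Q,\tau_i})+\sum_{l\ne i}w_l(u_l-c_{Q,\tau_l}).
$$

The sum has at most $K^{d+1}$ nonzero terms, all involving untransferred unknowns in $Q$. This proves (3.1).

Next, for face neighbors $Q$ and $Q'$,

$$
(c_{Q,j}-c_{Q',j})^2\lesssim g_Q+g_{Q'}. \tag{3.2}
$$

If neither cube is interior, both numbers are zero. If $Q$, say, is interior, take the unknown $i$ of component $j$ transferred from $Q$ to $Q'$. Then (3.2) follows from (3.1) and $(u_i-c_{Q',j})^2\le g_{Q'}$.

Finally, consider a term of $\mathcal E_K(u)$ with $x_i\in Q$. It compares $u_i$ either with an unknown in a cube $Q'$ that equals or touches $Q$, or with $0=c_{Q',\tau_i}$ for such a cube that is not interior. The cubes $Q$ and $Q'$ are joined by at most $d$ steps across faces, through cubes touching $Q$. By (3.1) and (3.2), the term is $\lesssim\sum g_{Q''}$, where the sum is over the $3^d$ cubes that equal or touch $Q$. By (A1), the number of terms for each $Q$ is bounded. Therefore $u^TAu\le K\mathcal E_K(u)\lesssim u^TGu$. ∎

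**Corollary 3.2.** *For each family of discretizations in Example 1.2, there are admissible block diagonal matrices $G$ whose block orders and reduced condition numbers are bounded independently of $h$.*

*Proof.* Rescale so that $h=1$. Quasi-uniformity gives (A1).

On each element, $\int|\nabla u|^2$ is bounded by a constant times the sum of squared nodal differences, which gives the first part of (A2). For the second, extend $u$ by zero to a Lipschitz function. Then $|u(x)-u(y)|$ is at most $|x-y|$ times the largest $\|\nabla u\|_{L^\infty(T)}$ over the elements $T$ meeting the segment. Apply this with $y$ another node or a nearest boundary point, use $\|\nabla u\|_{L^\infty(T)}\le C\|\nabla u\|_{L^2(T)}$, and sum. The number of times each element is counted is bounded in terms of $t$.

For (A3), let $z$ be the center of the cube. Take $q$ to be an element indicator or a nodal hat function whose support contains $z$. For $K$ large enough, this support lies inside the cube. With $\chi_i$ the scalar velocity basis functions, the vector

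$$
w_i=\int q\,\partial_{\tau_i}\chi_i
$$

is in the row space of $B$. The basis reproduces constants and linear functions on the support of $q$, so

$$
\sum_{\tau_i=j}w_i=0,\qquad \sum_{\tau_i=j}w_i\,(x_i-z)_j=\int q\ge c>0.
$$

The number of nonzero $w_i$, their sizes, and the corresponding distances $|x_i-z|$ are bounded independently of $K$ and $h$. Hence some $w_i$ with $\tau_i=j$ is bounded away from zero. Divide $w$ by this entry and enlarge $K$ if necessary. ∎

The proof uses no inf-sup condition. Some condition on $B$ is needed, however, as the next lemma shows. Its sign-changing argument goes back to Forsythe and Straus [5]; see also Greenbaum and Rodrigue [7].

**Lemma 3.3.** *Suppose that $\ker B$ contains every grid function $f$ of one component supported in a cube of $N^d$ lattice points, and that $f^TAf=\sum_k\|D_kf\|^2$ for these functions. Then every admissible block diagonal $G$ with blocks of order at most $b$ has $\kappa\ge N^2/(d\pi^2b^2)$.*

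*Proof.* The lowest Dirichlet eigenvector $f$ of the cube satisfies $f^TAf\le d\pi^2N^{-2}\|f\|^2$. Split it as $f=\sum_Pf_P$ according to the blocks of $G$.

From any point, a zero of $f_P$ is reached within $b$ steps in direction $e_1$. Thus $f_P(x)^2\le b\|D_1f_P\|^2$, and so $\|f_P\|^2\le b^2f_P^TAf_P$.

All the vectors $\sum_P\pm f_P$ lie in $\ker B$ and give the same value of the quadratic form of $G$. The average of the quadratic form of $A$ over these vectors is $\sum_Pf_P^TAf_P\ge b^{-2}\|f\|^2$. Comparing Rayleigh quotients proves the claim. ∎

For constant stencils we obtain a complete answer to our question.

**Corollary 3.4.** *Let $A$ consist of $s$ copies of the $(2d+1)$-point Dirichlet Laplacian on $\{1,\dots,N\}^d$. Let the constraints be $\sum_\alpha B_\alpha u(x+\alpha)=0$, imposed wherever the fixed finite stencil fits in the grid, and suppose that $\ker B\ne\{0\}$. Admissible block diagonal matrices with block orders and $\kappa$ bounded independently of $N$ exist if and only if every component has a nonzero coefficient in the stencil.*

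*Proof.* If a component is absent, apply Lemma 3.3. Otherwise take $\Omega=(0,N+1)^d$. Condition (A1) is clear, and (A2) follows by summing differences along lattice paths. For (A3), take a constraint row containing component $j$, subtract a fixed translate of it with disjoint support, and normalize. Theorem 3.1 applies. ∎

## 4. Convergence

We return to Example 1.1 and assume exact arithmetic. Started from a vector satisfying the constraints, the projected conjugate gradient method [6], [9, Algorithm 4.1] is equivalent to conjugate gradients on $Z^TAZ$ with preconditioner $Z^TGZ$. Theorem 2.2 and the Chebyshev bound therefore give the following.

**Corollary 4.1.** *In Example 1.1 with $G$ given by (2.1), the projected conjugate gradient iterates satisfy $\|u-u^{(k)}\|_A\le2\theta^k\|u-u^{(0)}\|_A$, where*

$$
\theta=\frac1{\sqrt5}\quad(d=2),\qquad \theta=\frac{5-\sqrt2}{5+\sqrt2}\quad(d=3).
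$$

Thus the error is reduced by a factor $10^6$ within 19 iterations in two dimensions and 25 in three, for every grid, domain, and $E$.

*Remark* 4.2. The pressure obeys a similar bound. Put $e=u-u^{(k)}$. The preconditioning step computes $z$ and $p^{(k)}$ from $Gz+B^Tp^{(k)}=f_1-Au^{(k)}$ and $Bz=0$, so that $B^T(p^{(k)}-p)=Ae-Gz$. Since $\lambda_{\max}(S)<4$, we have $\|z\|_G^2=z^TAe\le2\|z\|_G\|e\|_A$. Since $0\preceq G\preceq4A$, we also have $\|Gz\|_{A^{-1}}\le2\|z\|_G$. Hence $\|p^{(k)}-p\|_{BA^{-1}B^T}\le5\|e\|_A$.

The general bound of [9, Theorem 3.5] on the dimension of the Krylov subspace is $n-m+2$. In two dimensions, somewhat larger blocks reduce it to three.

**Theorem 4.3.** *Let $d=2$ in Example 1.1, and allow each squared difference in $a(u)$ to carry its own positive weight. There is a positive semidefinite block diagonal $G$, with blocks of order at most 25, such that $Z^TGZ=Z^TAZ$. Consequently $(\mathcal G^{-1}\mathcal A-I)^3=0$, and preconditioned GMRES terminates within three steps for every right-hand side.*

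*Proof.* By (2.4), we may identify each velocity with an edge of the lattice $\mathbb Z^2$. On $\ker B$, its value is, up to sign, the difference of $\psi$ along that edge. Each $D_ku_j(x)$ is then, up to sign, a second difference of $\psi$ on a horizontal triple, a vertical triple, or a unit square.

Give $x$ the class $x_1+5x_2\bmod13$, and let $\Lambda$ be the lattice of points of class 0. Let $T$ be the following set of 25 edges, where the columns are $x_1=-2,\dots,2$.

```
x2 =  3            o---o

x2 =  2    o---o---o---o   o
                   |       |
x2 =  1    o   o   o---o---o
           |   |   |
x2 =  0    o---o---o---o---o
           |       |   |   |
x2 = -1    o   o---o   o   o
           |   |   |
x2 = -2    o   o   o---o---o
```

Read row by row from the top, the left end points of the horizontal edges have classes

$$
2;\quad 8,9,10;\quad 5,6;\quad 11,12,0,1;\quad 7;\quad 3,4.
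$$

The lower end points of the vertical edges have classes

$$
5,7;\quad 11,12,0;\quad 6,8,9,10;\quad 1,2,3.
$$

Neither list has a repetition, so the translates of $T$ by $\Lambda$ share no edge. We take these translates as blocks, and each remaining edge as a block of order one.

The set $T$ contains a spanning tree of $V=\{-2,\dots,2\}^2$. Every second difference supported in $V$ is therefore a linear combination of the velocities in $T$. We check that, up to translation by $\Lambda$, every second difference is such a combination.

- The centers of the horizontal triples in $V$, given by $|x_1|\le1$ and $|x_2|\le2$, represent all 13 classes.
- The centers of the vertical triples, given by $|x_1|\le2$ and $|x_2|\le1$, also represent all 13 classes.
- The lower left corners of the unit squares in $V$ represent every class except 10. The square with corner $(0,2)$ has class 10, and its mixed difference is determined by its two horizontal sides, both of which belong to $T$.

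Thus, on $\ker B$, each $D_ku_j(x)$ equals a linear combination of the velocities in a single block. Velocities that are not unknowns are zero and can be omitted. Substitute these combinations into the weighted sum of squares, and add $u^TEu$. The resulting form $u^TGu$ is positive semidefinite and block diagonal, and it equals $u^TAu$ on $\ker B$.

All three diagonal blocks in (1.2) are now identities, which gives the last assertion. ∎

## 5. Implementation

The matrix (2.1) is usually singular, although $\mathcal G$ is not. A small shift allows the velocities to be eliminated.

Suppose that $\Omega$ lies in a cube of $L^d$ cells. Then

$$
\lambda_{\min}(A)\ge4d\sin^2\frac{\pi}{2L+2}\ge\frac{4d}{(L+1)^2}.
$$

Replacing $G$ by $G_\varepsilon=G+\varepsilon I$, with $\varepsilon=(L+1)^{-2}$, increases $u^TGu/u^TAu$ by at most $1/(4d)$. The bounds of Theorem 2.2 become $\kappa<7.2$ and $\kappa<12.9$.

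The inverse of $G_\varepsilon$ is formed tile by tile. Apart from local operations, applying the preconditioner then requires one solve with the symmetric positive definite pressure matrix

$$
BG_\varepsilon^{-1}B^T. \tag{5.1}
$$

The faces in a tile touch only a cube of $2^d$ cells. Hence (5.1) has a compact 9-point stencil in two dimensions and a 27-point stencil in three. It can be factorized once by sparse Cholesky factorization, without pivoting. One layer of pressure unknowns separates its graph, whereas a planar separator for $\mathcal A$ needs a layer for each of the $d$ velocity components.

## 6. Conclusion

The constraints can supply all the global coupling that a stiffness matrix needs. On the uniform staggered grid, blocks of order $2^{d-1}$ give a small reduced condition number on every domain, and in two dimensions order 2 is the least possible. Under the locality assumptions of section 3, blocks of bounded order suffice whenever every component takes part in the constraints throughout the domain.

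These results concern spectra and iteration counts in exact arithmetic. The solve with (5.1) remains global, so we make no claim of linear complexity, and we report no timings. We have not determined whether blocks of order 2 or 3 can work in three dimensions, or whether Theorem 4.3 has a three-dimensional analogue.
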